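# A Short Proof of the Accuracy Bound for Fourier Stabilization

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier stabilization, due to Raviv, Kelley, Guo, and Vorobeychik, hardens a neuron with binary inputs by recomputing its weights from its Fourier coefficients. Its principal guarantee bounds the fraction of inputs on which the neuron changes its output, and the existing proof rests on the Berry–Esseen theorem. We prove this guarantee by sorting $n+1$ numbers and expanding a square. The argument uses only finite sums, holds for every Boolean function and every bias, and gives smaller constants. We also rederive the optimal weights and, in an appendix, the accuracy bound for the $\ell_p$-metrics with $1<p<\infty$.

## 1 Introduction

Classifiers in security applications often read binary features, and an attacker may evade them by altering a few bits. Raviv et al. (2021) proposed a defense, *Fourier stabilization*, that modifies a trained network one neuron at a time. Their analysis has two parts. The first (their Thm. 2) gives the new weights in closed form, and amounts to the equality case of Hölder's inequality. The second (their Thm. 3) carries the technical weight of the paper, and is our main subject. It states that in the $\ell_1$-metric, stabilizing a neuron with $n$ inputs changes its output on a fraction $\delta$ of the cube, where

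$$
\delta\le\frac32\left(\frac{C_0}{\sqrt n}+\sqrt{\frac{C_0^2}{n}+\sqrt{\frac2\pi}\,\gamma}\right). \tag{1}
$$

Here $C_0\approx0.47$ is a Berry–Esseen constant, and $\gamma$ is determined by the Fourier coefficients of the neuron and the chosen bias.

The only earlier proof of (1) that we know is the original one. It compares the stabilized linear form with a Gaussian, removes a window around the decision boundary, argues by contradiction, and tunes the width of the window. Its constant requires a numerically refined Berry–Esseen theorem.

We show that all of these steps can be dropped. The stabilized weights are $\pm1$, so the linear form takes equally spaced values, each with probability at most $1/\sqrt n$. These two facts already imply a bound stronger than (1).

**Our contribution.** Section 2 fixes notation. Section 3.1 derives the stabilized weights for all $p$ without Lagrange multipliers; this is textbook material, for which we claim no novelty. Section 3.2 contains the new proof of (1), which invokes no outside result. Section 4 discusses what was removed. Appendix A, which the main proof does not use, treats the companion bound for $1<p<\infty$ (their Thm. 5).

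## 2 Preliminaries

Throughout, $\mathbf x$ is uniform on $\{\pm1\}^n$, and $p,q\in[1,\infty]$ satisfy $\frac1p+\frac1q=1$. We set $\operatorname{sign}(0)=1$. A *neuron* is a function $\operatorname{sign}(\mathbf x\mathbf w^\intercal-\theta)$, although our statements hold for every $h:\{\pm1\}^n\to\{\pm1\}$.

We need only the Fourier coefficients $\hat h_\varnothing=\mathbb E[h(\mathbf x)]$ and $\hat h_i=\mathbb E[x_ih(\mathbf x)]$, and we write $\hat{\mathbf h}=(\hat h_1,\dots,\hat h_n)$. By linearity of expectation, for all $\mathbf v\in\mathbb R^n$ and $\mu\in\mathbb R$,

$$
\mathbb E[h(\mathbf x)(\mathbf x\mathbf v^\intercal-\mu)]=\hat{\mathbf h}\mathbf v^\intercal-\hat h_\varnothing\mu. \tag{2}
$$

## 3 Stabilizing an Individual Neuron

When $\|\mathbf v\|_q=1$, the quantity (2) is the average $\ell_p$-distance from $\mathbf x$ to the hyperplane with weights $\mathbf v$ and bias $\mu$, counted negatively where the hyperplane disagrees with $h$. Stabilization fixes $\mu$ and chooses $\mathbf v$ to maximize it.

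### 3.1 The Stabilized Weights

If $\hat{\mathbf h}=0$, every feasible $\mathbf v$ is optimal. We exclude this case when $1<p<\infty$, where the formula below would be undefined.

**Theorem 1** (Raviv et al., 2021, Thm. 2). *The maximum of (2) subject to $\|\mathbf v\|_q=1$ is $\|\hat{\mathbf h}\|_p-\hat h_\varnothing\mu$. It is attained at the following vector $\mathbf w^*$.*

- *For $p=1$, take $w_i^*=\operatorname{sign}(\hat h_i)$.*
- *For $1<p<\infty$, take $w_i^*=\operatorname{sign}(\hat h_i)\,(|\hat h_i|/\|\hat{\mathbf h}\|_p)^{p-1}$.*
- *For $p=\infty$, take $w_j^*=\operatorname{sign}(\hat h_j)$ at one index $j$ maximizing $|\hat h_j|$, and $0$ elsewhere.*

*Proof.* For $p\in\{1,\infty\}$, the inequality $\hat{\mathbf h}\mathbf v^\intercal\le\|\hat{\mathbf h}\|_p\|\mathbf v\|_q$ follows by bounding each summand, and $\mathbf w^*$ attains it.

Otherwise let $\mathbf b=\hat{\mathbf h}/\|\hat{\mathbf h}\|_p$, so that $\|\mathbf w^*\|_q^q=\sum_i|b_i|^p=1$. The strictly concave function $t\mapsto b_it-|t|^q/q$ is stationary at $t=w_i^*$, where it equals $|b_i|^p/p$. Summing over $i$ gives $\mathbf b\mathbf v^\intercal\le\frac1p+\frac1q=1$ for every feasible $\mathbf v$, with equality exactly at $\mathbf w^*$. ∎

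For $p=\infty$, this is the vector obtained in the proof of Raviv et al.; their displayed formula has a misprint in that case.

### 3.2 Bounding the Accuracy Loss

Now let $p=1$, so that $\mathbf w^*\in\{\pm1\}^n$, and let $\ell(\mathbf x)=\mathbf x\mathbf w^{*\intercal}/\sqrt n$. The products $w_i^*x_i$ are independent uniform signs, so $\ell(\mathbf x)$ is distributed as $S=(x_1+\dots+x_n)/\sqrt n$. It therefore takes $n+1$ values, spaced $2/\sqrt n$ apart, each with probability at most

$$
m\triangleq2^{-n}\binom{n}{\lfloor n/2\rfloor}.
$$

We need one classical estimate.

**Lemma 1.** $m\le1/\sqrt n$.

*Proof.* With $r=\lceil n/2\rceil$, for either parity of $n$ we have $m=4^{-r}\binom{2r}{r}=\prod_{j=1}^r\frac{2j-1}{2j}$. Since $(2j)^2\ge(2j-1)(2j+1)$,

$$
m^2\le\prod_{j=1}^r\frac{2j-1}{2j+1}=\frac1{2r+1}\le\frac1n. \qquad∎
$$

Before stating the theorem, we record where the ideas come from. Identity (4) below underlies Chow's theorem (Chow, 1961). It also opens the proof of Raviv et al., who follow the $p=2$ arguments of Matulef et al. (2010), O'Donnell and Servedio (2011), and O'Donnell (2014). The case $\mu=0$ is close to the structural facts used in testing $\pm1$-weight halfspaces (Matulef et al., 2009). Passing from a margin-weighted error to a plain error is familiar in statistical learning (Tsybakov, 2004). Our replacement for the window argument, inequality (5), is a discrete relative of Steffensen's inequality (see Rabier, 2012).

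**Theorem 2.** *For $h:\{\pm1\}^n\to\{\pm1\}$ and $\mu\in\mathbb R$, let $\alpha(\mu)=\mathbb E|S-\mu|$, and let*

$$
\gamma=\left|\tfrac1{\sqrt n}\|\hat{\mathbf h}\|_1-\hat h_\varnothing\mu-\alpha(\mu)\right|,
\qquad
\delta=\Pr\big(\operatorname{sign}(\ell(\mathbf x)-\mu)\ne h(\mathbf x)\big).
$$

*Then*

$$
\delta\le\frac1{2\sqrt n}+\sqrt{\frac1{4n}+\gamma}. \tag{3}
$$

*In particular, (1) holds for every $C_0\ge\frac13$.*

*Proof.* Let $Y=\ell(\mathbf x)-\mu$, and list its values $y_0,\dots,y_n$ so that $|y_0|\le\dots\le|y_n|$. The $k+1$ points $y_0,\dots,y_k$ lie in $[-|y_k|,|y_k|]$ and are at least $2/\sqrt n$ apart. Hence $k\le\sqrt n\,|y_k|$.

Let $d_k=\Pr(Y=y_k\text{ and }\operatorname{sign}(Y)\ne h(\mathbf x))$, so that $0\le d_k\le m$ and $\sum_kd_k=\delta$. The difference $|Y|-h(\mathbf x)Y$ equals $2|Y|$ where $\operatorname{sign}(Y)\ne h(\mathbf x)$, and vanishes elsewhere. By (2) and $\mathbb E|Y|=\alpha(\mu)$,

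$$
\gamma=\big|\mathbb E[\,|Y|-h(\mathbf x)Y\,]\big|=2\sum_kd_k|y_k|. \tag{4}
$$

Expanding the square,

$$
\delta^2=\sum_kd_k\Big(d_k+2\sum_{j<k}d_j\Big)\le m\sum_kd_k(1+2k)\le m\,(\delta+\sqrt n\,\gamma). \tag{5}
$$

By Lemma 1 we get $\delta^2\le\delta/\sqrt n+\gamma$, and solving for $\delta$ gives (3). Finally, the right side of (1) dominates that of (3) term by term, because $\frac32C_0\ge\frac12$ and $\frac94\sqrt{2/\pi}\ge1$. ∎

**Remark.** Raviv et al. introduce and use $\alpha(\mu)$ as $\mathbb E|S-\mu|$, but the explicit sum in their Lemma 4 has $i\sqrt n$ in place of $i/\sqrt n$. Read literally, that sum is $\mathbb E|nS-\mu|$. Since $t\mapsto\mathbb E|tS-\mu|$ is even and convex, we have $\mathbb E|nS-\mu|\ge\mathbb E|Y|\ge\mathbb E[h(\mathbf x)Y]$. The literal reading can only increase $\gamma$, so Theorem 2 covers it too.

A finer estimate of $m$ removes the factor $\frac32$ from (1) and lowers $C_0$ at the same time.

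**Corollary 1.** *With $C=1/\sqrt{2\pi}<0.4$,*

$$
\delta\le\frac C{\sqrt n}+\sqrt{\frac{C^2}n+\sqrt{\frac2\pi}\,\gamma}.
$$

*Proof.* By Wallis's product, $2r\prod_{j=1}^r\big(\frac{2j-1}{2j}\big)^2$ increases to $2/\pi$ as $r\to\infty$. Taking $r=\lceil n/2\rceil$ gives $m\le\sqrt{2/(\pi n)}$. Substitute this in (5) and solve for $\delta$. ∎

## 4 Discussion

The proof of (1) now consists of the telescoping product in Lemma 1, identity (4), and inequality (5). Lemma 1 does the work of the Berry–Esseen theorem, and (5) does the work of the window, the contradiction, and the choice of width.

The constants improve because every disagreement is charged according to its own distance from the boundary, rather than according to a single cutoff. In fact, (5) can be an equality: for odd $n$, the majority function with $\mu=-1/\sqrt n$ has $\gamma=0$ and $\delta=m$. Hence the term of order $1/\sqrt n$ cannot be omitted.

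Equal spacing is special to $p=1$. For $1<p<\infty$, the bound of Raviv et al. is itself stated in terms of a Gaussian mean, and Appendix A proves it by a direct Gaussian comparison.

## Appendix A: Accuracy Loss for $1<p<\infty$

For these metrics, Raviv et al. use both the uniform and the non-uniform Berry–Esseen theorem. We replace the two by a single comparison for Lipschitz functions. This comparison is known with a better constant (Goldstein, 2010). To remain self-contained, we prove it by the replacement method of Lindeberg (1922), with Gaussian smoothing as in Bolthausen (1982). Below, $G$ is a standard Gaussian independent of $\mathbf x$.

**Lemma 2.** *If $\sum_ia_i^2=1$, all $|a_i|\le\epsilon$, and $\varphi:\mathbb R\to\mathbb R$ is $1$-Lipschitz, then $|\mathbb E\varphi(\mathbf x\mathbf a^\intercal)-\mathbb E\varphi(G)|\le4\epsilon$.*

*Proof.* For $s>0$ let $\varphi_s(t)=\mathbb E\varphi(t+sG)$. Placing one derivative on $\varphi$ and three on the Gaussian density, and using $\mathbb E(G^3-3G)^2=6$, gives

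$$
|\varphi_s^{(4)}(t)|=s^{-3}\big|\mathbb E[\varphi'(t+sG)(G^3-3G)]\big|\le3s^{-3}.
$$

For $0\le i\le n$, define

$$
T_i=\sum_{j\le i}a_jx_j,\qquad s_i^2=2\epsilon^2+\sum_{j>i}a_j^2,\qquad F_i=\mathbb E\varphi_{s_i}(T_i).
$$

Then $F_i=\mathbb E\varphi_{s_i}(T_{i-1}+a_ix_i)$ and $F_{i-1}=\mathbb E\varphi_{s_i}(T_{i-1}+a_iG)$ for $i\ge1$. The variables $x_i$ and $G$ share their first three moments, and their fourth moments are $1$ and $3$. Taylor's theorem at $T_{i-1}$ therefore gives

$$
|F_i-F_{i-1}|\le\frac{4a_i^4}{24}\cdot\frac3{s_i^3}\le\frac{\epsilon^2}2\int_{s_i^2-\epsilon^2}^{s_{i-1}^2-\epsilon^2}t^{-3/2}\,dt,
$$

where the last step holds because the interval has length $a_i^2$ and lies in $(0,s_i^2]$. These intervals tile $[\epsilon^2,1+\epsilon^2]$, so summing yields $|F_n-F_0|\le\epsilon$.

Finally, $F_n$ and $F_0$ arise from $\mathbb E\varphi(\mathbf x\mathbf a^\intercal)$ and $\mathbb E\varphi(G)$ by adding an independent centered Gaussian of variance $2\epsilon^2$ to the argument. This changes each expectation by at most $\sqrt2\,\epsilon$, and $1+2\sqrt2<4$. ∎

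**Theorem 3.** *Let $1<p<\infty$ and $\hat{\mathbf h}\ne0$. With $\mathbf w^*$ from Theorem 1, let $\mathbf a=\mathbf w^*/\|\mathbf w^*\|_2$ and $\epsilon=\|\mathbf a\|_\infty$. For $\mu\in\mathbb R$, let*

$$
\gamma=\left|\frac{\|\hat{\mathbf h}\|_p^p}{\big(\sum_i|\hat h_i|^{2p-2}\big)^{1/2}}-\hat h_\varnothing\mu-\mathbb E|G-\mu|\right|.
$$

*Then*

$$
\Pr\big(\operatorname{sign}(\mathbf x\mathbf a^\intercal-\mu)\ne h(\mathbf x)\big)\le\sqrt{\sqrt{\tfrac2\pi}\,(\gamma+4\epsilon)}.
$$

*Proof.* Let $Y=\mathbf x\mathbf a^\intercal-\mu$ and $c=\sqrt{2/\pi}$. Let $D$ be the event in the statement, and let $\delta=\Pr(D)$. By (2), $\gamma=\big|\mathbb E[h(\mathbf x)Y]-\mathbb E|G-\mu|\big|$. For $u\ge0$, consider the $1$-Lipschitz function

$$
\psi(y)=\max\{|y|,\,2u-|y|\}=|y|+2\max\{0,u-|y|\}.
$$

The quantity $h(\mathbf x)Y+2u\mathbf 1_D$ equals $2u-|Y|$ on $D$ and $|Y|$ off $D$, so it is at most $\psi(Y)$. Hence

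$$
\mathbb E[h(\mathbf x)Y]+2u\delta\le\mathbb E\psi(Y)\overset{(a)}{\le}\mathbb E\psi(G-\mu)+4\epsilon\overset{(b)}{\le}\mathbb E|G-\mu|+cu^2+4\epsilon.
$$

Here $(a)$ is Lemma 2, and $(b)$ holds because the density of $G$ is at most $c/2$ and $\int\max\{0,u-|y|\}\,dy=u^2$. Taking $u=\delta/c$ gives $\delta^2/c\le\gamma+4\epsilon$. ∎

With the same $\gamma$ and $\epsilon$, Thm. 5 of Raviv et al. bounds this probability, for $\mu>0$, by

$$
\tfrac32\left(C_0\epsilon+\sqrt{C_0^2\epsilon^2+\sqrt{\tfrac2\pi}\,(\gamma+\rho\epsilon)}\right),\qquad\rho\approx52.8.
$$

Since $\rho>4$, Theorem 3 implies it.
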